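# Price Waves to Sample Fresh Information on Many Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Li and Duan, a provider pays randomly arriving drivers to sample $N$ paths, and minimizes the maximum age of information (AoI) plus its payments. We ask whether the reward should settle at a constant level when the paths are many and alike. We work with the long-run average cost as $N\to\infty$, with delays proportional to $N$ and equal up to $o(N)$, and with regular cost distributions whose best flat price is positive. Although the environment is stationary, a periodic price can beat every flat price. For logistic costs with an interior best flat price, we find the exact threshold at which this happens. Beyond it, under an explicit parameter condition that keeps prices feasible, a price given by an elliptic function is asymptotically optimal among all adaptive policies. Its cycle lasts strictly between $N$ and $2N$ samples. For log-concave distribution functions, a flat price is asymptotically optimal whenever the elasticity of acceptance at the best flat price is at most $1.3016\ldots$, and this constant is sharp. Finally, flat pricing loses at most a factor $\sqrt2$ in the cost above the travel delay, and this factor is tight.

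## I. Introduction

Content providers rely on passing drivers to keep their road data fresh, where freshness is measured by the AoI [2]. Li and Duan [1] model the rewards needed to draw drivers onto $N$ detours, and charge the provider for the stalest one. This objective couples the paths in an unusual way. If the paths are served in turn, the maximum AoI is essentially the time since the $N$-th most recent sample. At a given sampling rate, refreshing all paths in one burst halves its average. A burst, however, needs a high price. So should the provider pay a steady reward, or create surges of its own?

Earlier work on AoI points toward steady operation. Serving the stalest user is optimal in symmetric broadcast networks [3]. The approximate dynamic price in [4] converges to a steady state. For a single age process, [5] shows that equally spaced updates at a flat rate are optimal. However, none of these works prices the maximum of many ages.

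Cycles are known in other settings. They arise in pricing when buyers wait and accumulate [6], but drivers here never wait. A frequency test can show that a steady state is locally improvable, both in periodic control [7] and for penetrable particles [8], [9], and we borrow this test. However, it does not identify the global optimum. Periodic global minimizers are obtained in [10] for reflection-positive kernels, a class that excludes ours.

To our knowledge, the question has not been studied for this model. It raises two difficulties.

- *A growing state space.* A policy may react to all $N$ ages. For the discounted problem, [1] gives an exact algorithm for one path and an approximation algorithm for several.
- *A non-convex limit.* The limiting problem is nonlocal and non-convex, and a lower bound must cover price patterns of every shape and period.

Our main tool is a sum rule in the spirit of Killip and Simon [11], [12]. We apply it to a high-order three-term recurrence, which underlies the Bogoyavlensky lattice [14] and was studied through total positivity in [13]. The main external input is a theorem of Kenyon, Okounkov and Sheffield [15].

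Our contributions all concern the average cost in the many-path regime of Assumptions 1 and 2.

- *Reduction to a counter.* Prices that depend only on the number of samples collected approach the optimal cost (Proposition 1).
- *Exact solution for logistic costs.* When the best flat price is interior, we determine exactly when it is optimal. Otherwise we give an optimal price wave, under the parameter condition (16) (Theorem 2). This rests on a sharp functional inequality (Theorem 1).
- *Sharp guarantees for other distributions.* We find the largest elasticity that guarantees optimality of flat pricing for log-concave distribution functions (Theorem 3). We also show that flat pricing loses a factor of exactly $\sqrt2$ in the worst case, measured on the cost above the delay (Theorem 4).

Section II gives the model and its limit. Section III proves the structural results. Section IV treats logistic costs, Section V treats other distributions, and Section VI concludes.

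## II. System Model and Problem Formulation

### A. Drivers' arrivals and costs

We use the multi-path model of [1]. At most one driver arrives per slot. Arrivals follow a two-state Markov chain, which moves from no arrival to an arrival with probability $\alpha\in(0,1)$ and back with probability $\beta\in(0,1)$. Inter-arrival times are thus i.i.d. with geometric tails and mean $1/\lambda$, where $\lambda=\alpha/(\alpha+\beta)$.

Path $i$ has delay $D_i$. In each slot the provider posts prices $p_i\in[0,D_i]$. Each driver has an independent private sensitivity $x\in[0,1]$ with distribution function $F$. He takes a path maximizing $p_i-xD_i$ if this maximum is nonnegative.

**Assumption 1.** $F$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$, with $F'>0$ there. An atom at $0$ is allowed. As in [1], $F$ is regular: $H(x)=x+F(x)/F'(x)$ is nondecreasing.

### B. The online pricing problem

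The foreseen AoI $A_i(t)\ge D_i$ is reset to $D_i$ when a driver takes path $i$, and otherwise grows by one per slot. We replace the discounted criterion of [1] by the average cost
$$C_N=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\Big(\max_iA_i(t)+\text{payment in slot }t\Big).$$
Let $C_N^*$ be its infimum over all history-dependent, possibly randomized policies.

**Assumption 2.** As $N\to\infty$, we have $D\le D_i\le D+o(N)$ uniformly in $i$, and $\lambda^2D/N\to\kappa\in(0,\infty)$. The quantities $F,\alpha,\beta$ are fixed.

One round of samples takes at least $N$ slots, so this is the scaling in which age and payment are comparable.

### C. Characterization of the many-path limit

A *schedule* is a continuous periodic function $x:\mathbb R\to(0,1]$. Its policy serves the paths in cyclic order. After $n$ samples, it offers $D_i\,x(n/N)$ for the next path $i$ and zero for the others.

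Write $\langle\cdot\rangle$ for the mean over a period. Let $u(y)=1/F(x(y))$ be the expected number of drivers per sample, and set
$$Q(u)=\Big\langle u(y)\int_{y-1}^yu\Big\rangle,\qquad V[x]=\frac{Q(u)+\kappa\langle x\rangle}{\langle u\rangle},\qquad V^*=\inf_xV[x].$$

We also need $V$ in the time variable $t=\int_0^yu$. Put $\tilde x(t)=x(y)$ and $Y(t)=\int_0^tF(\tilde x)$, and define $\mathcal A(t)$ by $Y(t)-Y(t-\mathcal A(t))=1$. Then
$$V[x]=\text{time average of }\ \mathcal A+\kappa\tilde xF(\tilde x).\tag{1}$$

**Proposition 1.** *Under Assumptions 1 and 2, the policy of a schedule $x$ has cost $D+\frac N\lambda(V[x]+o(1))$. Moreover, $C_N^*=D+\frac N\lambda(V^*+o(1))$.*

*Proof.* Under a schedule, the gaps $U_n$ between samples are independent, with means $u(n/N)/\lambda$ and uniformly bounded moments of each order. After the first round, the $n$-th gap costs
$$U_n\sum_{j=1}^{N-1}U_{n-j}+\tfrac12U_n(U_n-1)+(D+o(N))\big(U_n+x(n/N)\big).$$
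By the law of large numbers and uniform integrability, $C_N$ is the long-run mean cost of a gap divided by its long-run mean length. Passing to Riemann sums gives the first claim. It remains to bound $C_N^*$ from below.

*A deterministic bound.* Let $\tilde x:[0,L]\to[0,1]$ be a step function, and define $Y$ as above. Put
$$\mathcal A_0(t)=t-\min\{t'\ge0:Y(t')\ge Y(t)-1\}.$$
We claim that, uniformly in $\tilde x$,
$$W:=\int_0^L\big(\mathcal A_0+\kappa\tilde xF(\tilde x)\big)\,dt\ \ge\ V^*L-O(\sqrt L).\tag{2}$$
Replacing $\tilde x$ by $\max(\tilde x,\epsilon)$ adds at most $\kappa\epsilon L$ to $W$, so we may assume $\tilde x>0$. Set $\tilde x=1$ on $(L,L+1]$ and extend periodically. By approximation with continuous schedules, the average (1) is at least $V^*$.

Let $t_1$ be the time at which $Y$ reaches $1$, capped at $L$. Before $t_1$ we have $\mathcal A_0=t$ and $\mathcal A\le t+1$. After $t_1$ and up to $L$, we have $\mathcal A=\mathcal A_0$. On $(L,L+1]$ we have $\mathcal A\le\mathcal A_0(L)+2$. Ages grow at rate at most one, so both $t_1$ and $\mathcal A_0(L)$ are at most $\sqrt{2W}$. Hence $V^*(L+1)\le W+2\sqrt{2W}+2+\kappa$, which gives (2).

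*An arbitrary policy.* Fix an integer $L$, let $M=N-\lceil N^{3/4}\rceil$, and split the drivers into batches of $LM$. Measure time from the last arrival of the previous batch. Suppose the $k$-th driver arrives at time $T_k$ and faces $x_k=\max_ip_i/D_i$. Let $I_k$ indicate that he accepts, which has conditional probability $F(x_k)$. If he accepts and has sensitivity $x$, his utility is at least $(x_k-x)D$, so he is paid at least $x_kD$.

The processes
$$T_k-k/\lambda,\qquad\sum_{l\le k}(I_l-F(x_l)),\qquad\sum_{l\le k}x_l(I_l-F(x_l))$$
are martingales whose increments have bounded variance. By Kolmogorov's inequality, all three stay within $N^{2/3}$ of zero with probability $1-O(N^{-1/3})$, whatever the past. Call such a batch good, and set $\tilde x(t)=x_{\lceil Mt\rceil}$.

In a good batch, the number of samples by slot $t$ is $MY(\lambda t/M)+O(N^{2/3})$. So fewer than $N$ samples occur in the $\lfloor M\mathcal A_0(\lambda t/M)/\lambda\rfloor$ slots before $t$. Some path is missed in these slots, and therefore
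$$\max_iA_i(t)\ge D+\tfrac M\lambda\mathcal A_0(\lambda t/M)-1.$$
The function $\mathcal A_0$ has total variation at most $2L$, so its Riemann sums converge uniformly. Thus a good batch costs at least $(M/\lambda)^2(W-o(1))$ in addition to $D$ per slot.

Batches are completed at rate $\lambda/(LM)$. By (2), $C_N-D\ge\frac M\lambda(V^*-O(L^{-1/2})-o(1))$. Let $N\to\infty$ and then $L\to\infty$. ∎

We therefore call a schedule *optimal* if $V[x]=V^*$. Its policy is then asymptotically optimal among all adaptive policies.

A constant, or *flat*, schedule with $q=F(x)$ costs $1/q+\kappa qF^{-1}(q)$. This is strictly convex in $q$, because $qF^{-1}(q)$ has derivative $H$. Let $x_0\in[0,1]$ be the best flat price, let $V_0$ be its cost, and put $u_0=1/F(x_0)$. We assume throughout that $x_0>0$, which is automatic if $F(0)=0$. The first-order condition is
$$\kappa H(x_0)\le u_0^2,\quad\text{with equality if }x_0<1.\tag{3}$$

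**Table I. Constants used in the paper**

| Notation | Definition | Value |
|---|---|---|
| $\omega_*$ | root of $\tan\omega=\omega$ in $(\pi,2\pi)$ | $4.4934\ldots$ |
| $\theta_*$ | $-2\sin\omega_*/\omega_*$ | $0.4344\ldots$ |
| $J_*$ | $(2-\theta_*)/\sqrt{\theta_*}$ | $2.375\ldots$ |
| $\eta_*$ | $1/\theta_*-1$ | $1.3016\ldots$ |

## III. Structural Properties of Optimal Schedules

### A. When a flat price can be improved

Put $B(u)=\kappa F^{-1}(1/u)+(2u_0-V_0)u-u_0^2$. Expanding $Q$ gives
$$\langle u\rangle\,(V[x]-V_0)=Q(u-u_0)+\langle B(u)\rangle.\tag{4}$$
Here $B(u_0)=0$. With $\Psi=F^2/F'$ and $u=1/F(x)$,
$$B'(u)=F(x_0)\big(u_0^2-\kappa H(x_0)\big)+\kappa\big(\Psi(x_0)-\Psi(x)\big).\tag{5}$$

**Proposition 2.** *Suppose $x_0<1$, and let $\gamma=FH'/(F'H)$, evaluated at $x_0$. If $\gamma<\theta_*$, then $V^*<V_0$.*

*Proof.* Since $\Psi'=FH'$, (3) and (5) give $B'(u_0)=0$ and $B''(u_0)=\gamma$. Also $Q(\cos\omega y)=\sin\omega/(2\omega)$. For $u=u_0+\epsilon\cos\omega_*y$, the right side of (4) is $\epsilon^2(\gamma-\theta_*)/4+o(\epsilon^2)$. ∎

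For example, $F(x)=x^3$ has $\gamma=1/3$, so a periodic price beats every flat price once $\kappa>3/4$.

### B. A sharp global inequality

For $J\in\mathbb R$ and $\theta>0$, define
$$\mathcal E_{J,\theta}(w)=Q(w)-J\langle w\rangle-\theta\langle\log w\rangle.$$
Let $E(J,\theta)$ be its infimum over continuous positive periodic functions $w$ of any period.

Let $\wp,\zeta,\sigma$ be the Weierstrass functions with periods $1$ and $2i\tau$, where $\tau>0$. We recall two standard facts.

- For real $\xi$, the function $\wp(\xi+i\tau)$ is real, even and strictly increasing on $[0,\frac12]$. It lies below all values of $\wp$ on $\mathbb R$.
- $\operatorname{Im}\wp(p)>0$ when $\frac12<\operatorname{Re}p<1$ and $0<\operatorname{Im}p<\tau$.

Means over a variable $t$ are taken along $i\tau+[0,1]$. Put $\bar\wp=\langle\wp(t)\rangle$ and $R(\xi)=\langle\wp(t)\wp(t+\xi)\rangle-\bar\wp^2$. Then $R$ is even and $1$-periodic with mean zero. It is strictly decreasing on $[0,\frac12]$, because for $0<\xi<\frac12$,
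$$R'(\xi)=\int_{i\tau}^{i\tau+1/2}\wp'(t)\,[\wp(t-\xi)-\wp(t+\xi)]\,dt<0.$$
So $\int_0^v\xi R'(\xi)\,d\xi$ is negative at $v=\frac12$, strictly increasing on $[\frac12,1]$, and equal to $R(0)>0$ at $v=1$. Hence the equation
$$vR(v)=\int_0^vR\tag{6}$$
has a unique root $v=v_\tau$ in $(\frac12,1)$, and this root is continuous in $\tau$. With this $v$, define
$$w_\tau(y)=\wp(v)-\wp(vy+i\tau),\qquad J_\tau=2\wp(v)+\frac{2\zeta(v)}v,\qquad\theta_\tau=\frac{\wp'(v)}v>0.$$
The function $w_\tau$ is positive, with least period $1/v_\tau\in(1,2)$.

**Theorem 1.** *Every continuous positive periodic $w$ satisfies*
$$Q(w-1)+\theta_*\langle w-1-\log w\rangle\ge0.\tag{7}$$
*If $J\le J_*\sqrt\theta$, then $E(J,\theta)$ is attained by a constant. If $J>J_*\sqrt\theta$, then some $\tau$ satisfies $J_\tau/\sqrt{\theta_\tau}=J/\sqrt\theta$, and for any such $\tau$ the infimum is attained by $\sqrt{\theta/\theta_\tau}\,w_\tau$.*

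We first prove a discrete version. For a positive periodic sequence $(w_n)$ and $N\ge2$, put
$$Q_N(w)=\Big\langle\tfrac12w_n^2+w_n\sum_{j=1}^{N-1}w_{n-j}\Big\rangle.$$
The next proposition encodes $\langle\log w\rangle$, $\langle w\rangle$ and $Q_N(w)$ in one piecewise analytic function. It uses the following theorem.

**Fact** ([15, Theorem 5.1]; see also [16, Theorem 1 and Section 2.2.2]). *Give the hexagonal lattice positive edge weights that are invariant under a rank-two lattice of translations. Its spectral curve is the set of multiplier pairs $(z_1,z_2)\in(\mathbb C^*)^2$ of the nonzero Floquet solutions in the kernel of the weighted black-to-white adjacency operator. Each torus $\{|z_1|=c_1,\ |z_2|=c_2\}$ contains at most two points of this curve.*

**Proposition 3.** *For each positive periodic sequence $(w_n)$, there is a function $f(S)=O(1+|S|)$ on the strip $0<\operatorname{Im}S<N\pi$ with the following properties. It is analytic in each substrip $j\pi<\operatorname{Im}S<(j+1)\pi$ and continuous up to the edges of that substrip. Moreover:*

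*(a) $\operatorname{Im}f=0$ on the bottom edge of the strip and $\operatorname{Im}f=\pi$ on the top edge. When an interior line $\operatorname{Im}S=j\pi$ is crossed upward, $f$ jumps by a nonpositive real number.*

*(b) $\Theta(X):=\operatorname{Im}f(X+i\pi)$ is nondecreasing and vanishes near $-\infty$.*

*(c) $\int_0^{N\pi}\operatorname{Re}f(X+i\varphi)\,d\varphi=\pi(X+\langle\log w\rangle)$.*

*(d) In the lowest substrip, for small $z=e^S$, $f$ is a real power series $\langle w\rangle z-Q_N(w)z^2+\cdots$.*

*Proof.* Choose a period $P$ of $w$ divisible by $N$. Let $\mathbf M(z)$ be the transfer matrix over one period of
$$\psi_{n+1}=\psi_n+zw_n\psi_{n+1-N}.$$
Order its eigenvalues as $|\rho_0|\ge\dots\ge|\rho_{N-1}|$. Their product is $((-1)^{N-1}z)^P\prod_nw_n$. For $1\le j<N$, we claim that
$$|\rho_{j-1}|>|\rho_j|\quad\text{off the half-line }\{(-1)^jz\ge0\}.\tag{8}$$

First let $(-1)^jz<0$. The one-step matrix sends $e_1\mapsto e_1+e_2$, sends $e_i\mapsto e_{i+1}$ for $1<i<N$, and sends $e_N\mapsto zw_ne_1$. Its $j$-th exterior power acts on $j$-subsets of $\mathbb Z_N$ with positive weights $1$ or $(-1)^{j-1}zw_n$. All elements advance by one, except that element $1$ may stay if position $N$ is vacant. In $N$ steps, a subset can return to itself or have any one element moved back to a vacant neighbor. These moves connect all $j$-subsets. So $\wedge^j\mathbf M$ is primitive, and the Perron–Frobenius theorem gives (8).

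Next let $z$ be non-real. For $(k,l)\in\mathbb Z^2$, put $n=k-(N-1)l$ and $\phi(k,l)=(-1)^kz^l\psi_n$. The recurrence becomes
$$\phi(k,l)+\phi(k+1,l)+w_n\phi(k,l+1)=0,$$
which is the kernel equation on the hexagonal lattice. An eigenvalue $\rho$ gives the multipliers $(-1)^P\rho$ and $(-1)^{N-1}z$ along $(P,0)$ and $(N-1,1)$. This point and its conjugate are already two points on one torus. By the Fact, distinct eigenvalues of $\mathbf M(z)$ have distinct moduli.

Suppose two eigenvalue branches met at $z$ without being identical. Their ratio would be an open map in a local uniformizer, so nearby it would take a unimodular value other than $1$. We have just excluded this. Hence the set where $|\rho_{j-1}|=|\rho_j|$ is both open and closed in each open half-plane. By the real case it is empty, which proves (8).

Let $G_j=P^{-1}\log(\rho_0\cdots\rho_{j-1})$ on the slit plane of (8), taken real where $(-1)^jz<0$. Set $G_0=0$ and $G_N=\log((-1)^{N-1}z)+\langle\log w\rangle$. In substrip $j$, define $f(S)=G_{j+1}(e^S)-G_j(e^S)$. Continuity and the growth bound hold because the eigenvalues are algebraic and nonzero for $z\ne0$.

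On the line $\operatorname{Im}S=j\pi$, the functions $G_{j\pm1}$ are real and the two boundary values of $G_j$ are conjugate. So the jump is $P^{-1}\log|\rho_j/\rho_{j-1}|\le0$. With the formulas for $G_0$ and $G_N$, this gives (a). The determinant formula and $|\rho_j(\bar z)|=|\rho_j(z)|$ give (c).

At $z=0$ the eigenvalues are $1,0,\dots,0$, so $G_1$ is analytic there. The logarithm of the spectral radius is subharmonic and has logarithmic growth. Its Riesz representation gives $G_1(z)=\int\log(1+z/s)\,d\varrho(s)$ for a positive measure $\varrho$ on some $[\epsilon,\infty)$. This gives (b).

Finally, for small $z$ the ratios $r_n=\psi_{n+1}/\psi_n$ of the leading solution are near $1$ and satisfy
$$(r_n-1)\,r_{n-1}\cdots r_{n-N+1}=zw_n.$$
Hence $r_n=1+zw_n-z^2w_n\sum_{j=1}^{N-1}w_{n-j}+O(z^3)$, and $G_1=\langle\log r_n\rangle$ gives (d). ∎

We now define the discrete candidate. Fix $\tau$, and write $h=v/N$ and $a=v-h$. The difference of the two sides of (6) changes sign at $v_\tau$. So for large $N$ we can choose $v=v_N\to v_\tau$ with
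$$N\int_a^vR=\int_0^vR,\qquad\tfrac12<a<v<1.\tag{9}$$
Put
$$\hat w(t)=\frac{\zeta(t+h)-\zeta(t)+\zeta(a)-\zeta(v)}h,$$
$$\hat J=\frac{2N\zeta(a)-2(N-1)\zeta(v)}h,\qquad\hat\theta=\frac{\wp(v)-\wp(a)}{h^2}.$$
Since $\zeta'=-\wp$, the function $\hat w$ is positive on $i\tau+\mathbb R$. Define $Q_N(\hat w)$ by reading $\hat w(t-jh)$ for $w_{n-j}$ and averaging over $t$.

**Proposition 4.** *Assume (9), and let $\hat{\mathcal E}(w)=Q_N(w)-\hat J\langle w\rangle-\hat\theta\langle\log w\rangle$. Every positive periodic sequence $w$ satisfies $\hat{\mathcal E}(w)\ge\hat{\mathcal E}(\hat w)$.*

*Proof.* We build the counterpart of $f$ for $\hat w$ and compare the two by a contour integral.

*Step 1: the explicit solution.* Define
$$m(p)=\frac{\sigma(a)\sigma(v-p)}{\sigma(v)\sigma(a-p)},\qquad z(p)=h\,m(p)^{N-1}\frac{\sigma(a)\sigma(p)}{\sigma(a-p)},$$
$$r(t,p)=m(p)\frac{\sigma(t+h+p)\,\sigma(t)}{\sigma(t+h)\,\sigma(t+p)}.$$
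Then
$$(r(t,p)-1)\prod_{j=1}^{N-1}r(t-jh,p)=z(p)\,\hat w(t).\tag{10}$$
Indeed, $r-1$ is elliptic in $t$ with poles $-h,-p$. It vanishes at $-v$, and hence at $a-p$. The product telescopes to $m^{N-1}\frac{\sigma(t+p)\sigma(t-a)}{\sigma(t+p-a)\sigma(t)}$. So both sides of (10) have poles $0,-h$, zeros $a,-v$, and residue $-z/h$ at $0$.

Work on the cylinder $\Omega=\{0\le\operatorname{Im}p\le\tau\}/\mathbb Z$. Since $(N-1)v=Na$, the function $z$ is elliptic. It is real on both boundary circles, and its zeros and poles are at $0,a,v$. So $S=\log z$ is single-valued on $\Omega\setminus\{0,a,v\}$, and we take it real on $(0,a)$. Write $X=\operatorname{Re}S$. We have
$$S'(p)=\zeta(p)+(N-1)\zeta(p-v)-N\zeta(p-a).$$
On the bottom segments $(0,a)$, $(a,v)$, $(v,1)$, the values of $\operatorname{Im}S$ are $0$, $N\pi$, $\pi$. Their mean is $N\pi h+\pi(1-v)=\pi$. The mean of $S$ is the same on all horizontal circles, so the constant value of $\operatorname{Im}S$ on the top circle is $\pi$. By the maximum principle, $0<\operatorname{Im}S<N\pi$ inside $\Omega$.

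Define $\hat f$ by $\hat f(0)=0$ and $\hat f'(p)=\zeta(p-v)-\zeta(p-a)-h\bar\wp$. On the top circle, $\hat f'$ is real with mean zero. So $\hat f$ is single-valued, and $\operatorname{Im}\hat f$ is constant there. On the three bottom segments, $\operatorname{Im}\hat f$ equals $0,\pi,0$.

For $|\operatorname{Im}p|<\tau$ we have $\hat f'=\langle\partial_p\log r\rangle$, and $r(t,0)=1$. Hence $\operatorname{Re}\hat f=\langle\log|r|\rangle$, and $\hat f=\langle\log r\rangle$ near $0$. Uniformly in $t$, the function $r$ tends to $1,\infty,0$ as $p$ tends to $0,a,v$ respectively. So (10) gives
$$\begin{aligned}\hat f&=\langle\hat w\rangle z-Q_N(\hat w)z^2+\cdots&&(p\to0),\\N\operatorname{Re}\hat f&=X+\langle\log\hat w\rangle+o(1)&&(p\to a),\\(N-1)\operatorname{Re}\hat f&=X+\langle\log\hat w\rangle+o(1)&&(p\to v).\end{aligned}\tag{11}$$

Our test function is $\Phi=\wp/h^2$. Since $z=hp\,(1+\frac12h\hat Jp+\cdots)$, we have
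$$\Phi=z^{-2}+\hat Jz^{-1}+O(1)\ \text{ at }p=0,\qquad\Phi(v)-\Phi(a)=\hat\theta.\tag{12}$$

*Step 2: consequences of (9).* On the top circle, regard $X$ and $\Phi$ as functions of $\xi=\operatorname{Re}p$. There $S'(p)=N\int_a^v\wp(p-s)\,ds-\int_0^v\wp(p-s)\,ds$, so (9) says that $\int_0^1\Phi X'\,d\xi=0$. Put $d(\xi)=X(\xi)-X(-\xi)$. Integration by parts gives
$$\int_0^{1/2}d(\xi)\,\Phi'(\xi)\,d\xi=0.\tag{13}$$
Since $\Phi'>0$ on $(0,\frac12)$, the function $d$ vanishes at some $\xi_0\in(0,\frac12)$. It also vanishes at $0$ and $\frac12$. By Rolle's theorem, $d'$ has two zeros in $(0,\frac12)$.

Now $d'(\xi)=k(\xi+i\tau)$, where $k(p)=S'(p)+S'(-p)$ is an even elliptic function with just four simple poles, at $\pm a$ and $\pm v$. The two zeros and their mirror images are therefore all the zeros of $k$. In particular, $\xi_0$ is the only zero of $d$ in $(0,\frac12)$, and $k\neq0$ on the lines $\operatorname{Re}p=0$ and $\operatorname{Re}p=\frac12$.

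On these two lines $-p\equiv\bar p$, so $k/2$ is the vertical derivative of $\operatorname{Im}S$. Hence $\operatorname{Im}S$ rises strictly along them, from $\pi/2$ and from $0$ respectively, to $\pi$. The maximum principle gives
$$\operatorname{Im}S<\pi\quad\text{for }0\le\operatorname{Re}p\le\tfrac12,\ \ 0<\operatorname{Im}p<\tau.\tag{14}$$
By the Cauchy–Riemann equations, $X(\xi)$ is then nondecreasing on $[0,\frac12]$. Also $d'(0)=k(i\tau)>0$. With (13), this shows that $d>0$ on $(0,\xi_0)$ and $d<0$ on $(\xi_0,\frac12)$.

*Step 3: the contour integral.* For large $K$, let $\Omega_K=\Omega\cap\{|X|\le K\}$. This removes three small half-disks around $0,a,v$. Consider the form
$$\varpi=\big(f(S(p))-\hat f(p)\big)\,\Phi(p)\,dS.$$
Cut $\Omega_K$ along the interior curves $\operatorname{Im}S=j\pi$, $1\le j<N$, and apply Cauchy's theorem to each piece. Orient each cut by increasing $X$. It then contributes the integral of the upward jump of $f$ against $\Phi\,dX$. By (14), the cuts lie where $\operatorname{Im}\Phi>0$. By (a), their contributions have nonpositive imaginary part. Therefore
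$$\operatorname{Im}\oint_{\partial\Omega_K}\varpi\ge0.$$

We evaluate the imaginary part on each piece of the boundary. Let $\Xi(X)=\int_{-\infty}^X\Theta$. By (b), $\Xi$ is convex, nonnegative, and zero near $-\infty$.

- On $(0,a)$ and $(a,v)$ the form is real, so these segments contribute $0$.
- On $(v,1)$ the contribution is $\int\Theta(X)\Phi\,dX=-\int\Xi(X)\,d\Phi\le0$, since $\wp$ increases there.
- The top circle is traversed from right to left. The constant $\operatorname{Im}\hat f$ drops out because $\int\Phi X'\,d\xi=0$. What remains is
$$\int_0^{1/2}\big[\Xi(X(\xi))-\Xi(X(-\xi))\big]\Phi'\,d\xi\le\int_0^{1/2}\Theta(X(\xi))\,d(\xi)\,\Phi'\,d\xi.$$
By Step 2, $\Theta(X(\xi))\,d(\xi)\le\Theta(X(\xi_0))\,d(\xi)$. By (13), the contribution is nonpositive.
- On the arc around $0$, $\operatorname{Im}S$ runs from $\pi$ to $0$. The contribution is $-\pi$ times the constant term of the real Laurent series $(f-\hat f)\Phi$ in $z$. By (d), (11) and (12), it equals $\pi\big[Q_N(w)-Q_N(\hat w)-\hat J(\langle w\rangle-\langle\hat w\rangle)\big]$.
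- On the arcs around $a$ and $v$, $\operatorname{Im}S$ runs from $0$ to $N\pi$ and from $N\pi$ to $\pi$. There $f-\hat f=O(K)$, and $\Phi$ is constant up to $O(e^{-K/N})$. By (c), (d) and (11), the two arcs together contribute $\pi(\Phi(a)-\Phi(v))(\langle\log w\rangle-\langle\log\hat w\rangle)+o(1)$.

The three arcs thus contribute $\pi(\hat{\mathcal E}(w)-\hat{\mathcal E}(\hat w))+o(1)$, and all other pieces are nonpositive. Let $K\to\infty$. ∎

*Proof of Theorem 1.* Let $w$ have rational period. Apply Proposition 4 to $w_n=w(n/N)$, divide by $N$, and let $N\to\infty$. We have $\hat J/N\to J_\tau$, $\hat\theta/N\to\theta_\tau$, and $\hat w(t)\to\wp(v_\tau)-\wp(t)$ uniformly. Hence
$$\mathcal E_{J_\tau,\theta_\tau}(w)\ge\mathcal E_{J_\tau,\theta_\tau}(w_\tau).$$
A small dilation extends this to every period. By scaling, $cw_\tau$ minimizes $\mathcal E_{cJ_\tau,c^2\theta_\tau}$ for each $c>0$. It remains to study the two ends of this family.

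*The limit $\tau\to\infty$.* The Fourier series of $\wp$ gives $R(\xi)/R(0)\to\cos2\pi\xi$ uniformly, so (6) gives $2\pi v_\tau\to\omega_*$. We use the standard limits
$$\wp(v)\to\frac{\pi^2}{\sin^2\pi v}-\frac{\pi^2}3,\qquad\zeta(v)\to\pi\cot\pi v+\frac{\pi^2v}3,\qquad\wp(\xi+i\tau)\to-\frac{\pi^2}3.$$
With $c=\pi^{-2}\sin^2(\omega_*/2)$, they give $cw_\tau\to1$, $cJ_\tau\to2-\theta_*$ and $c^2\theta_\tau\to\theta_*$. So $J_\tau/\sqrt{\theta_\tau}\to J_*$, and the constant $1$ minimizes $\mathcal E_{2-\theta_*,\theta_*}$. The latter statement is (7).

Now let $w_0>0$ solve $2w_0=J+\theta/w_0$, and put $g=w/w_0$. Then
$$\mathcal E_{J,\theta}(w)-\mathcal E_{J,\theta}(w_0)=w_0^2\,Q(g-1)+\theta\langle g-1-\log g\rangle.$$
The condition $J\le J_*\sqrt\theta$ is equivalent to $\theta\ge\theta_*w_0^2$. In that case (7) shows that $w_0$ is a minimizer.

*The limit $\tau\to0$.* Any minimizer $w$ of $\mathcal E_{J,\theta}$ satisfies
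$$\int_{y-1}^{y+1}w=J+\frac\theta{w(y)},\qquad\langle w\rangle^2\le J\langle w\rangle+\theta.\tag{15}$$
The first relation is the Euler–Lagrange equation. For the second, multiply the first by $w$, average, and use $2Q(w)\ge\langle(\int_{y-1}^yw)^2\rangle\ge\langle w\rangle^2$. So $J_\tau/\sqrt{\theta_\tau}\to\infty$ will follow once we show $\theta_\tau/\langle w_\tau\rangle^2\to0$.

Put $\chi=\pi/(2\tau)$, $\epsilon=1-v_\tau$ and $\ell=\chi\epsilon$. Up to a common additive constant,
$$\wp(p)=\sum_{n\in\mathbb Z}\frac{\chi^2}{\sinh^2\chi(p-n)},\qquad\wp(\xi+i\tau)=-\sum_{n\in\mathbb Z}\frac{\chi^2}{\cosh^2\chi(\xi-n)}.$$
The last sum has mean $2\chi$, so $\langle w_\tau\rangle\ge2\chi$. The bound $\cosh^{-2}s\ge e^{-2|s|}$ gives
$$R(\epsilon)\ge\chi^3(\ell+\tfrac12)e^{-2\ell}-4\chi^2.$$
On the other hand, (6) gives $v_\tau R(\epsilon)=-\int_0^\epsilon R<0$. Hence $\chi(\ell+\frac12)e^{-2\ell}<4$, which forces $\ell\to\infty$ and $\chi e^{-2\ell}\to0$.

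The series for $-\wp'(\epsilon)$, ordered by $|\epsilon-n|$, alternates with decreasing terms. So $\theta_\tau\le4\chi^3\cosh\ell/\sinh^3\ell$, and $\theta_\tau/\langle w_\tau\rangle^2=O(\chi e^{-2\ell})\to0$. By continuity, $J_\tau/\sqrt{\theta_\tau}$ takes every value above $J_*$. ∎

## IV. Exact Optimal Pricing for Logistic Costs

Take a logistic sensitivity with location $\mu$ and scale $\nu$. Condition it to be at most $1$, and round negative values up to $0$. On $[0,1]$ this gives
$$F(x)=\frac1{b+be^{-(x-\mu)/\nu}},\qquad b=\frac1{1+e^{-(1-\mu)/\nu}}.$$
This differs from the truncated logistic law used in [1] in that the mass below zero is kept as an atom. It satisfies Assumption 1.

With $w=u-b$, the price is $x=\mu-\nu\log(w/b)$. So payments produce exactly the logarithmic term of Theorem 1. Put $\theta=\kappa\nu$ and $w_0=u_0-b$.

**Theorem 2.** *Consider this logistic law under Assumption 2, with $0<x_0<1$.*

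*(i) A flat price is optimal if and only if $\theta\ge\theta_*w_0^2$.*

*(ii) Suppose $\theta<\theta_*w_0^2$ and*
$$4(1+\kappa)(1-b)\le\theta\le7b^2.\tag{16}$$
*Then the equation*
$$E(J,\theta)=bJ+b^2-\kappa\mu-\theta\log b\tag{17}$$
*has a unique root $J$. It satisfies $J>J_*\sqrt\theta$, and $V^*=J+2b$. For any $\tau$ with $J_\tau/\sqrt{\theta_\tau}=J/\sqrt\theta$, an optimal schedule is*
$$x^*(y)=\mu-\nu\log\Big(\frac1b\sqrt{\frac\theta{\theta_\tau}}\,\big[\wp(v_\tau)-\wp(v_\tau y+i\tau)\big]\Big).\tag{18}$$

*Proof.* (i) Here $B(u)=\theta(g-1-\log g)$ with $g=w/w_0$, so $\gamma=\theta/w_0^2$. If $\gamma\ge\theta_*$, then (4) and (7) give $V[x]\ge V_0$ for every schedule. Otherwise Proposition 2 applies.

(ii) By Theorem 1, $E(\cdot,\theta)$ is finite. It is concave and nonincreasing, so (17) has a unique root. For this root, expanding $Q(b+w)$ gives
$$\langle u\rangle\,(V[x]-J-2b)=\mathcal E_{J,\theta}(w)-E(J,\theta)\ge0.\tag{19}$$
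Thus $J+2b\le V^*<V_0\le1+\kappa$.

Suppose a constant $w$ attained $E(J,\theta)$. Then $J+2b$ would be a value of the flat-cost formula at some real $x$. Extended to all real $x$, this formula is still convex in $q$, so its minimum is $V_0$. This contradicts $J+2b<V_0$.

Hence $J>J_*\sqrt\theta$, and $w=\sqrt{\theta/\theta_\tau}\,w_\tau$ gives equality in (19). It remains to check that $0<x^*\le1$.

By (15), $\langle w\rangle\le J+\theta/J<1.2J$. The period of $w$ lies in $(1,2)$, so $\int_{y-1}^{y+1}w\le4\langle w\rangle$. Then (15) gives $\theta/w\le4J\le4(1+\kappa)$. By (16), $w\ge1-b$, which means $x^*\le1$.

For the other bound, take a continuous $g\ge0$ with the same period as $w$, and let $\epsilon>0$. Replace $dy$ by $(1+\epsilon g)\,dy$ and $w$ by $w/(1+\epsilon g)$. This keeps the mass per period. It cannot increase the quadratic term per period, since distances only grow. The total of $\mathcal E_{J,\theta}-E$ over a period is nonnegative and vanishes at $\epsilon=0$. Differentiating the remaining terms gives $\int g\,(\theta-\theta\log w-E)\ge0$.

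Hence $\theta\log w\le\theta-E$ everywhere. By (17),
$$\kappa x^*\ge bJ+b^2-\theta>2.37\,b\sqrt\theta+b^2-\theta>0,$$
where the last step uses $\theta\le7b^2$. ∎

**Algorithm 1. Counter-based pricing under the hypotheses of Theorem 2**

1. Compute the best flat price $x_0$.
2. If $\theta\ge\theta_*w_0^2$, set $x^*\equiv x_0$. Otherwise solve (17), find $\tau$, and define $x^*$ by (18).
3. After $n$ samples, offer $D_i\,x^*(n/N)$ for the next path $i$ in cyclic order.

Steps 1 and 2 are done once, and they involve $N$ only through $\kappa$. For example, take $\mu=0.6$, $\nu=0.05$ and $1\le\kappa\le100$. Then $0<x_0<1$ and (16) hold throughout. The flat price is optimal up to $\kappa\approx3.6$, and the wave (18) is optimal beyond that.

One might expect one surge per round of $N$ samples. In fact the cycle lasts $N/v_\tau$ samples, which is strictly between $N$ and $2N$. In the small-amplitude limit $\tau\to\infty$, it tends to $2\pi N/\omega_*\approx1.398N$.

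## V. Generalization to Other Cost Distributions

### A. A sharp elasticity guarantee

Let $\eta=x_0F'(x_0)/F(x_0)$ be the elasticity of acceptance at the best flat price.

**Theorem 3.** *Under Assumptions 1 and 2, with $x_0>0$, suppose that $F$ is log-concave and $\eta\le\eta_*$. Then the flat price $x_0$ is optimal. The constant $\eta_*$ cannot be increased.*

*Proof.* Write $F_0$ and $H_0$ for the values at $x_0$. The bound on $\eta$ says that $F_0/F'(x_0)\ge\theta_*H_0$. Log-concavity says that $F/F'$ is nondecreasing. For $x<x_0$ we therefore have
$$\Psi(x_0)-\Psi(x)\ge\theta_*H_0\,(F_0-F(x)).$$
By (3) and (5), it follows that $B'(u)\ge\theta_*u_0^2(1/u_0-1/u)$ for $u>u_0$. The case $x>x_0$ occurs only when (3) is an equality, and then both inequalities reverse.

Integrating gives $B(u)\ge\theta_*u_0^2(g-1-\log g)$ with $g=u/u_0$. Now (4) and (7) give $V[x]\ge V_0$.

For sharpness, take the log-concave law $F(x)=e^{(x-1)/\nu}$, and choose $\kappa$ so that $x_0=\frac12$. Then $\eta=1/(2\nu)$ and $\gamma=1/(1+\eta)$. Proposition 2 applies whenever $\eta>\eta_*$. ∎

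**Corollary 1.** *A flat price is optimal for every $\kappa$ if $F$ is uniform. The same holds for the two laws simulated in [1], both truncated to $[0,1]$: the normal law with mean $0.6$ and variance $0.7$, and the logistic law with location $0.6$ and scale $1$.*

*Proof.* These densities are log-concave, so their distribution functions are too. Since $F(0)=0$, we have $\eta\le\max F'/\min F'$. This ratio equals $1$, $e^{0.36/1.4}<1.294$ and $\cosh^2(0.3)<1.1$ in the three cases. ∎

### B. How much price waves can save

**Theorem 4.** *Under Assumptions 1 and 2, with $x_0>0$, we have $V_0\le\sqrt2\,V^*$. No smaller constant works for all $F$ and $\kappa$.*

*Proof.* Put $\delta=1-\kappa x_0/u_0^2$. Then $\delta\in[0,1]$ by (3), and $V_0=(2-\delta)u_0$. Fix a schedule. Let $c(t)=\kappa\tilde xF(\tilde x)$ be its payment rate in (1), with time average $\bar c$. Convexity of $qF^{-1}(q)$ and (3) give
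$$F(\tilde x(t))\le\delta/u_0+c(t)/u_0^2.$$
So $\mathcal A(t)\le su_0$ implies $u_0^{-2}\int_{t-su_0}^tc\ge1-\delta s$. When $\delta s<1$, Markov's inequality bounds the fraction of such times by $s\bar c/(u_0(1-\delta s))$.

Put $k=1-\delta/2$ and $\ell=\sqrt2k\delta=2\sqrt2k(1-k)<1$. Integrating the tail of $\mathcal A$ over $0\le s\le\sqrt2k$ gives
$$V[x]\ge\sqrt2ku_0+\bar c\,(1-I),$$
where
$$I=\int_0^{\sqrt2k}\frac{s\,ds}{1-\delta s}=2k^2\sum_{n\ge0}\frac{\ell^n}{n+2}\le k^2\,\frac{1-\ell/3}{1-\ell}.$$
The last expression is at most $1$ if $(2\sqrt2-1)k-\frac{2\sqrt2}3k^3\le1$. The maximum of this cubic over $k\ge0$ is $\frac23(2\sqrt2-1)^{3/2}(2\sqrt2)^{-1/2}<0.99$. Hence $V[x]\ge\sqrt2ku_0=V_0/\sqrt2$.

For tightness, take $F(x)=x^\eta$ and $\kappa\ge1$. Let $u$ equal $1$ plus narrow bumps of mass $\sqrt{2\kappa}$, separated by gaps of length $1$. As the bumps shrink, $\langle u\rangle\to1+\sqrt{2\kappa}$ and $Q(u)\to1+2\sqrt{2\kappa}+\kappa$. Since $x\le1$, we get $V^*\le1+\sqrt{2\kappa}$. Meanwhile $V_0\to2\sqrt\kappa$ as $\eta\to\infty$. Now let $\kappa\to\infty$. ∎

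So in the many-path limit, adaptive pricing saves at most about $29.3\%$ of the cost above the delay $D$. Savings near this level occur when drivers' costs are concentrated and $\kappa$ is large.

## VI. Conclusion

We studied the average cost of sampling many paths whose delays are comparable and proportional to their number. In this regime the maximum AoI can make periodic surges profitable without any change in traffic. For logistic costs with an interior best flat price, we located the transition exactly, and we found an optimal wave under condition (16). For other distributions, we proved a sharp elasticity guarantee in the log-concave case and a tight factor of $\sqrt2$ in the regular case.

Our results are asymptotic, and they do not cover discounting or delays that differ by order $N$. We also do not claim that the optimal wave is unique. For power laws $F(x)=x^\eta$ with $x_0<1$, flat pricing is optimal when $\eta\le\eta_*$ and suboptimal when $\eta>\eta_*+1$. Closing this gap is a natural next step.
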